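# Client Churn Forces Retraining: Tight Bounds on Peak Communication in Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) system has two communication costs: (i) its *average* cost and (ii) its *peak* cost. For a fixed set of clients, single-loop variance reduction spreads the optimal total cost evenly over the rounds. We show that once clients join and leave, the peak cost is polynomially larger than the average, and we determine it up to a logarithmic factor.

Let $R$ be the number of rounds needed to find an $\varepsilon$-stationary point from scratch with $P$ clients and bounded smooth losses. Keeping the model stationary at most times takes $\tilde\Theta(R/P)$ rounds per client replacement. Keeping it stationary at each time takes $\tilde\Theta(R/(1+\varepsilon P))$, the cost of retraining continually. We also find the optimal downtime for every budget in between. For the removal of $k$ clients we prove an all-or-nothing law. With $r=\min\{k,(k/\varepsilon P)^2\}$, preprocessing of size $\exp(\tilde O(r))$ makes every removal free. With preprocessing below $\exp(\Omega(r))$, some removal costs as much as retraining. The lower bounds hold for all randomized algorithms with adaptive client selection and local updates.

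## 1. Introduction

In FL, a server trains one model on the data of $P$ clients and contacts at most $p$ of them per round [12]. Two techniques reduce the number of rounds. Local updates exploit the similarity of the clients' Hessians [10, 14], and variance reduction controls the error from sampling clients [5, 16].

Classical variance reduction interrupts many cheap steps with an expensive one. Single-loop methods remove these interruptions [1, 9, 11, 22]. In particular, SLEDGE and its federated form FLEDGE [1] keep the best known rate, and the benefit of Hessian similarity, with the same small cohort in every round. For a fixed population, therefore, an even workload costs almost nothing.

However, real populations change [21]. Devices join, data are replaced, and users ask to be removed [3, 6]. A deployed model should remain good for the current population throughout. Each replacement changes the objective by only $O(1/P)$, and a potential argument shows that warm starts are cheap on average [8]. It is natural to hope that a single-loop design can also spread this work evenly.

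We prove that no design can. A few clients can remove every stationary point that the server is able to find, and open a long descent that no earlier computation could detect.

### 1.1. Contributions

Let the client-specific losses be $\zeta$-smooth with values in $[0,\Delta]$, and put

$$\tau=\frac{\zeta\Delta}{\varepsilon^2},\qquad R=\tau\Big(1+\frac{\sqrt{P\wedge\tau}}{p}\Big),\qquad w=\Big\lceil\frac{P}{50\sqrt\tau}\Big\rceil .$$

Training from scratch takes $\tilde\Theta(R)$ rounds. About $w$ replacements are needed to change the gradient by a constant fraction of $\varepsilon$.

First, we characterize what is possible with $q$ rounds per replacement (Theorem 1).

- (i) Stationarity at each time requires $q=\tilde\Theta(R/w)$, although $\tilde O(R/P)$ rounds per replacement suffice on average. The gap is a factor of order $P\wedge\sqrt\tau$. When $P\le\sqrt\tau$, replacing one client can cost as much as training from scratch.
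- (ii) Below this threshold, the optimal fraction of non-stationary times is $\tilde\Theta(1\wedge R/(Pq))$.
- (iii) The gap disappears under the Polyak–Łojasiewicz (PL) condition with constant at least $\zeta/\sqrt\tau$.

Next, we study removals only, where the server can examine every client in advance (Theorem 2). The cost of removing $k$ clients falls from $\tilde\Theta(R)$ to zero when the logarithm of the preprocessing reaches $\tilde\Theta(k\wedge k^2\tau/P^2)$. The upper bound does not depend on the dimension. Appendix A compares these results with earlier work.

## 2. DREDGE: Dynamic Recursive Descent with Gradient Estimator

Client $i$ has the loss $g+h_i$, and the objective is

$$f(x)=g(x)+\frac1P\sum_{i=1}^Ph_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

The server knows the common part $g$, such as a regularizer, and a minimizer $x^0$ of it. We assume that $g$ is $L$-smooth and that each $h_i:\mathbb R^d\to[0,\Delta]$ is $\zeta$-smooth, with $\zeta\le L$. The Hessian heterogeneity in the sense of [1] is thus at most $2\zeta$. Throughout, $P\ge8$, $1\le p\le P$, and $\tau$ exceeds a universal constant. The letters $c,C$ denote positive universal constants.

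**Rounds.** The server selects at most $p$ clients and may send them its entire history. Each makes at most $K$ adaptive value and gradient queries to its own function and reports the answers. The integer $K\ge2$ is arbitrary. All other computation is free, and all choices may be randomized.

**Churn.** An *update* replaces one $h_i$ by another admissible function. The server learns the index, and the old function becomes unavailable. The update sequence is fixed in advance. Let $f^u$ be the objective after $u$ updates. While $f^u$ is current, the server may use $\lfloor(u+1)q\rfloor-\lfloor uq\rfloor$ rounds, where $q>0$ is real. It then outputs $\hat x^u$. We define the failure probabilities and the *downtime* by

$$\pi_u=\mathbb P\big[\|\nabla f^u(\hat x^u)\|>\varepsilon\big],\qquad \bar\pi=\limsup_{U\to\infty}\frac1U\sum_{u<U}\pi_u .$$

### 2.1. Algorithm description

Given an estimate $z$ of the clients' mean gradient, the server makes local updates as follows.

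> **Move$(x,z)$.** Let $K_0=\lceil L/\zeta\rceil$ and $\eta=\varepsilon/(16\zeta K_0)$. Repeat $K_0$ times:
> 1. Set $v=\nabla g(x)+z$. If $\|v\|\le\varepsilon/2$, *halt* and return $x$.
> 2. Set $x\leftarrow x-\eta v/\|v\|$.
>
> If it has not halted, the move is *complete* and returns $x$.

Fix $\nu\in(0,1/2)$ and a large constant $C_1$. Let $\ell=\log(\tau/\nu)$, $m=\lceil\sqrt{P\wedge\tau}\rceil$, $b_0=\lceil C_1\ell\tau\rceil$ and $b=\lceil C_1\ell m\rceil$. *Period* $j$ consists of the indices $jw\le u<(j+1)w$.

> **Algorithm 1 (DREDGE).** Start from $x=x^0$. In each period:
> 1. If $g(x)>g(x^0)+\Delta$, reset $x\leftarrow x^0$.
> 2. For $s=0,1,\dots,\lceil128\tau\rceil$, as long as the period has enough rounds left:
>    - If $m$ divides $s$, let $z$ be the mean of $\nabla h_i(x)$ over all clients if $P\le\tau$, and over $b_0$ uniform samples otherwise.
>    - Otherwise add to $z$ the mean of $\nabla h_i(x)-\nabla h_i(x^-)$ over $b$ uniform samples.
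>    - Set $x^-\leftarrow x$ and $x\leftarrow\mathrm{Move}(x,z)$. Leave the loop if the move halts.
> 3. At the last index of the period, output $x$. Keep this output for $w$ indices in total.

Samples are independent and are served $p$ per round. A client replaced since the start of the period contributes zero.

### 2.2. Convergence analysis and optimality

**Theorem 1.**

*(i) On every update sequence, DREDGE has*

$$\bar\pi\le\frac{C\ell R}{Pq}+\nu,$$

*and in the long run it uses at most $C\ell R/P$ rounds per update in expectation. If $q\ge C\ell R/w$, then $\pi_u\le\nu$ for all $u\ge w-1$.*

*(ii) Let $q\le cR/w$. In a dimension $d=O(\tau(P+\log(K\tau)))$, every algorithm has an update sequence on which*

$$\limsup_{u\to\infty}\pi_u\ge0.9\qquad\text{and}\qquad\bar\pi\ge c\Big(1\wedge\frac R{Pq}\Big).$$

*This holds even if the initial functions are given to the algorithm in full, $g$ is a convex quadratic, and every update replaces the oldest client.*

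*(iii) Suppose that every $f^u$ satisfies $\|\nabla f^u\|^2\ge2\mu(f^u-\inf f^u)$ with $\mu\ge\zeta/\sqrt\tau$. Then DREDGE has $\limsup_u\pi_u\le\nu$ as soon as $q\ge C\ell R/P$.*

The key observation behind (ii) is that storing a hard problem and triggering it take different numbers of updates. With $P$ updates, the adversary stores a descent of depth $\Omega(\Delta)$ behind a gate in a hidden direction. No query detects it. With only $O(w)$ more updates, the adversary tilts the objective toward the gate. Every stationary point then lies at the end of the descent, and the server has had only $O(qw)$ rounds of warning.

The two thresholds lead to different convergence exponents. Let $\chi=1/(qP)$ be the fraction of clients replaced per round, and consider the cross-device regime $P\ge\tau\ge p^2$. Up to logarithms, the best accuracy is $\sqrt{\zeta\Delta}\,(\chi/p)^{1/3}$ at most times. It is only $\sqrt{\zeta\Delta}\,(\chi/p)^{1/4}$ if it must hold at each time.

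## 3. PLEDGE: A Precomputed List for Every Deletion

In Theorem 1(ii), new clients bring information that the server could not have had. We now allow only removals. The server first makes $Q$ queries to the clients, in any number of rounds. It is then given a set $D$ of at most $k$ clients and must find an $\varepsilon$-stationary point of

$$f_{-D}=g+\frac1{P-|D|}\sum_{i\notin D}h_i .$$

**Theorem 2.** *Let $1\le k\le P/4$ and $r=k\wedge(k^2\tau/P^2)$.*

*(i) In every dimension, PLEDGE (Algorithm 2 in Appendix D) makes*

$$Q\le CP^2\tau\cdot\min\Big\{(eP/k)^k,\ \exp\Big(C\frac{k^2\tau}{P^2}\log^3(P\tau)\Big)\Big\}$$

*queries. It then finds an $\varepsilon$-stationary point of $f_{-D}$ for every $D$ with no further communication.*

*(ii) Let $k\ge CP/\sqrt\tau$ and $Q\le(P/k)^{cr}/20$. In a dimension $d=O(\tau(P+\log(K\tau)))$, every algorithm that uses at most $cR$ further rounds fails with probability at least $0.9$ on some instance and some fixed $D$.*

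When $k\ge P^2/\tau$, the threshold is $\binom Pk^{\Theta(1)}$ up to polynomial factors. The server must then either retrain or spend a fixed power of the cost of solving all deletion sets in advance. Part (ii) uses no privacy requirement, so it applies to every unlearning method in this model whose output must be stationary.

For smaller $k$, exhaustive enumeration is far from optimal. We show that a whole optimization trajectory for $f_{-D}$ can be described by $|D|$ and $\tilde O(k^2\tau/P^2)$ further bits. PLEDGE enumerates these descriptions instead of the sets.

## 4. Limitations

The bounds in Theorem 1 differ by a logarithmic factor, and the exponents in Theorem 2 by a polylogarithmic factor. The lower bounds concern worst-case, high-dimensional losses accessed through values and gradients. They do not cover methods that inspect the formula of a loss, or uniformly random departures. PLEDGE establishes a complexity threshold; it is not a practical or privacy-preserving method.

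## References

[1] Anonymous. Reducing communication in federated learning with a novel single-loop variance reduction method. Submitted to OPT 2022.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[3] L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[6] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.

[7] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[8] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

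[9] X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.

[10] S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. *NeurIPS*, 2021.

[11] Z. Li, S. Hanzely, P. Richtárik. ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation. arXiv:2103.01447.

[12] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[13] S. Mu, D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. arXiv:2409.09778.

[14] T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

[15] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*, 2021.

[16] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

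[17] M. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.

[18] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

[19] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[21] Y. Ruan, X. Zhang, S.-C. Liang, C. Joe-Wong. Towards flexible device participation in federated learning. *AISTATS*, 2021.

[22] I. Sokolov, L. Condat, P. Richtárik. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832.

[23] R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.

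## Appendix A. Further Literature Review

### A.1. Fixed populations

With enough local updates, FLEDGE uses $\tilde O(\tau(1+\sqrt P/p))$ rounds [1]. Round lower bounds for zero-respecting methods appear in [18] and, for strongly convex problems with capped cohorts, in [23]. Peng, Tang and Jia [19] proved that the factor $\sqrt P$ is necessary for all randomized algorithms under individual smoothness.

Our chain follows [19], which builds on [4]. From these works we take the hidden blocks, the bounded radial map, the smooth gates, and the spreading of each direction over many components. The cutoff that confines the noise to the front of the chain is adapted from [2]. What we add is a locked first link, together with ways to open it by a few arrivals or a few removals.

### A.2. Changing populations

Hazan, Singh and Zhang [8] maintain a stationary point of a sliding-window average of bounded losses and bound the total work. Our average-cost analysis combines their potential argument with the estimator of [5, 16]. Recomputing in the background is a standard way to bound peak cost [17]. Theorem 1(ii) shows that it is essentially optimal here, even for sliding windows. We know of no earlier lower bound that separates peak from average cost for this problem.

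**Table 1.** Rounds for $p=1$, up to logarithms. The last two columns are per update.

| Regime | Training from scratch | Stationary at most times | Stationary at each time |
|---|---|---|---|
| $P\le\sqrt\tau$ | $\sqrt P\,\tau$ | $\tau/\sqrt P$ | $\sqrt P\,\tau$ |
| $\sqrt\tau\le P\le\tau$ | $\sqrt P\,\tau$ | $\tau/\sqrt P$ | $\tau^{3/2}/\sqrt P$ |
| $P\ge\tau$ | $\tau^{3/2}$ | $\tau^{3/2}/P$ | $\tau^2/P$ |

For convex losses, deletions can be handled much faster than retraining [15]. For nonconvex losses, checkpointing methods [3, 13] aim to match the output distribution of a prescribed training procedure. Theorem 2 limits every form of checkpointing when stationarity is required. Our short description of a trajectory uses the lazy multiplicative-weights idea of [7], with a Gaussian projection to handle vector-valued queries.

## Appendix B. Tools

A nonnegative $\zeta$-smooth function satisfies $\|\nabla h\|^2\le2\zeta h$. Hence

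$$\|\nabla h_i(x)\|\le\sigma:=\sqrt{2\zeta\Delta}=\varepsilon\sqrt{2\tau},\qquad \frac{2\sigma(w-1)}P\le\frac\varepsilon{16},\qquad\frac wP\ge\frac1{50\sqrt\tau}. \tag{2}$$

One update changes values by at most $\Delta/P$ and gradients by at most $2\sigma/P$. We use two concentration bounds.

- **Pinelis's inequality** [20, Theorem 3.5]. Let $M_j$ be a Hilbert-space martingale with $M_0=0$ and $\|M_j-M_{j-1}\|\le c_j$, where $\sum_j c_j^2\le V$. Then $\mathbb P[\sup_j\|M_j\|\ge t]\le2e^{-t^2/(2V)}$.
- **Spherical caps.** If $\xi$ is uniform on the unit sphere of $\mathbb R^N$ and $\|u\|\le1$, then $\mathbb P[\langle\xi,u\rangle\ge t]\le e^{-Nt^2/2}$ for $t>0$.

**Lemma 3.** *A move has displacement at most $\varepsilon/(16\zeta)$. Let $F=g+h$ with $h$ $\zeta$-smooth, and suppose that $\|z-\nabla h(x)\|\le\varepsilon/8$. Then $\mathrm{Move}(x,z)$ does not increase $F$. If it halts, its output has $\|\nabla F\|\le3\varepsilon/4$. If it is complete, $F$ decreases by at least $\Delta/(64\tau)$.*

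**Proof.** The path has length at most $K_0\eta=\varepsilon/(16\zeta)$, so $\|v-\nabla F\|\le3\varepsilon/16$ along it. This gives the claim on halting. Since $(L+\zeta)\eta/2\le\varepsilon/16$, each step decreases $F$ by at least

$$\eta\Big(\frac\varepsilon2-\frac{3\varepsilon}{16}-\frac\varepsilon{16}\Big)=\frac{\eta\varepsilon}4 .$$

Finally, $K_0\eta\varepsilon/4=\Delta/(64\tau)$. ∎

## Appendix C. Proofs for DREDGE

### C.1. Accuracy of the estimator

Let $F_j=f^{jw}$ be the objective at the start of period $j$. Call the period *accurate* if every estimate used in it satisfies $\|z-\nabla(F_j-g)(x)\|\le\varepsilon/8$. Call it *finished* if one of its moves halts.

**Lemma 4.** *Conditionally on the past, a period is accurate with probability at least $1-\delta$, where $\delta=\nu w/(2P)$.*

**Proof.** Consider an *epoch*, that is, $m$ consecutive values of $s$ starting at a multiple of $m$. Write its iterates as $x_0,x_1,\dots$, and let $h_i$ be the functions in $F_j$.

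The schedule and the updates are deterministic. The conditional means of the terms in the estimate at $x_t$ therefore sum to

$$\frac1P\sum_{i}\Big[a_{i,0}\nabla h_i(x_0)+\sum_{s=1}^ta_{i,s}\big(\nabla h_i(x_s)-\nabla h_i(x_{s-1})\big)\Big].$$

Here $a_{i,s}$ is the fraction of batch $s$ that is served before client $i$ is replaced. For a full pass, $a_{i,0}$ indicates whether $i$ is served before it is replaced. In either case $1\ge a_{i,0}\ge a_{i,1}\ge\dots\ge0$.

If $i$ is not replaced, the bracket equals $\nabla h_i(x_t)$. For the at most $w-1$ other clients, summation by parts bounds its norm by $\sigma$. By (2), the bias is at most $\varepsilon/16$.

The remaining error is a martingale. Its increments are bounded by $2\sigma/b_0$ in the first batch and by $\varepsilon/(8b)$ afterwards. We may therefore take

$$V=\frac{8\varepsilon^2\tau}{b_0}+\frac{m\varepsilon^2}{64b}\le\frac{9\varepsilon^2}{C_1\ell}.$$

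Apply Pinelis's inequality at level $\varepsilon/16$, with a union bound over at most $130\tau$ epochs. The failure probability is at most $260\tau e^{-C_1\ell/4608}$. For large $C_1$, this is at most $\nu/(100\sqrt\tau)\le\delta$. ∎

### C.2. General nonconvex losses (Proof of Theorem 1(i))

The output of period $j$ is used at indices at most $2(w-1)$ after $jw$. If the period is accurate and finished, Lemma 3 and (2) bound the gradient at these indices by $3\varepsilon/4+\varepsilon/8$. All these outputs are then correct.

We may assume that $q\ge C_2\ell R/P$ for a large constant $C_2$. Otherwise the first two claims are trivial, and the hypothesis of the third fails because $w\le P$.

An epoch takes at most $E=C\ell mR/\tau$ rounds. Since $m\le2\sqrt\tau$, (2) gives $E\le C\ell Rw/P\le qw/4$. A period has at least $\lfloor qw\rfloor$ rounds, which is enough for

$$N=m\big\lfloor\lfloor qw\rfloor/E\big\rfloor\ge\frac{c\tau qw}{\ell R} \tag{3}$$

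moves.

Let $\Phi_j=F_j(x)-g(x^0)$, evaluated after step 1 of period $j$. Then $0\le\Phi_j\le2\Delta$. A reset only lowers the objective, because it occurs when $F_j(x)\ge g(x)>g(x^0)+\Delta\ge F_j(x^0)$.

By Lemma 3, an accurate period has at most $128\tau$ complete moves. If it is unfinished, it therefore ran out of rounds, after at least $N$ complete moves. When $q\ge C\ell R/w$, (3) gives $N>128\tau$, so every accurate period is finished. This proves the third claim.

Let $s_j$ be the number of complete moves in period $j$, and let $I_j$ indicate that the period is accurate. Then

$$\Phi_{j+1}\le\Phi_j-\frac{\Delta}{64\tau}s_jI_j+\frac{w\Delta}P+2\Delta(1-I_j).$$

Taking expectations and summing gives

$$\limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E[s_jI_j]\le64\tau\Big(\frac wP+2\delta\Big)\le\frac{128\tau w}P. \tag{4}$$

Accurate unfinished periods thus have frequency at most $128\tau w/(PN)\le C\ell R/(Pq)$. Adding $\delta\le\nu$ gives the bound on $\bar\pi$.

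Finally, period $j$ uses at most $(s_j/m+1)E$ rounds, and $s_j\le130\tau$ always. By (4) and Lemma 4, the long-run mean is at most $C\ell Rw/P$ rounds per period. Dividing by $w$ proves the second claim. ∎

### C.3. The PL condition (Proof of Theorem 1(iii))

Let $\Psi_j=F_j(x)-\inf F_j\le2\Delta$, evaluated after step 1, and put $a=w\Delta/P$. The updates of one period raise this gap by at most $2a$. By (3), for large $C$ an accurate unfinished period lowers $F_j$ by at least $28a$. So at most $2\Delta/(26a)<P/w$ such periods can occur in a row.

After an accurate finished period, the PL condition and (2) give

$$\Psi_{j+1}\le\frac{\varepsilon^2}{2\mu}+2a\le\frac{\Delta}{2\sqrt\tau}+2a\le27a .$$

The next period is therefore finished whenever it is accurate. Hence the last of any $\lceil P/w\rceil$ consecutive accurate periods is finished. A given run of that many periods is accurate with probability at least $1-\delta\lceil P/w\rceil\ge1-\nu$. ∎

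## Appendix D. Proofs for PLEDGE (Theorem 2(i))

For a fixed $D$, start at $x^0$ and repeat Move with estimates of error at most $\varepsilon/8$. The initial gap is at most $\Delta$. By Lemma 3, the run halts at an $\varepsilon$-stationary point after at most $64\tau$ complete moves. Doing this with exact gradients for all $\sum_{j\le k}\binom Pj\le(eP/k)^k$ sets proves the first bound.

For the second bound, we make many sets share one run. The empty set needs only one run, so assume $D\ne\emptyset$. Let $\omega_D$ be the uniform distribution on $D$, let $\bar h=\frac1P\sum_ih_i$, and put

$$\beta=\frac{|D|}{P-|D|}\le\frac{2k}P,\qquad\alpha=\frac{\varepsilon P}{16k\sigma},\qquad\Lambda=\sqrt{2\log(20P)} .$$

Then $f_{-D}=g+\bar h+\beta\big(\bar h-\sum_i\omega_D(i)h_i\big)$.

**The run for $D$.** It keeps a point $x$ and a distribution $\omega$ on $[P]$, initially $x^0$ and uniform. At the current state, let $a_i=\nabla h_i(x)$ and $e_D=\sum_i(\omega_D(i)-\omega(i))a_i$.

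If $\|e_D\|\le\alpha\sigma$, the run makes a move with

$$z=\nabla\bar h(x)+\beta\Big(\nabla\bar h(x)-\sum_i\omega(i)a_i\Big).$$

The error of this estimate is $\beta\|e_D\|\le\varepsilon/8$, as required.

Otherwise the run makes a *correction*. Call $\xi\in\mathbb R^d$ *good for $D$* if

$$\langle\xi,e_D\rangle\ge\alpha\sigma\qquad\text{and}\qquad\max_i|\langle\xi,a_i\rangle|\le\Lambda\sigma .$$

A standard Gaussian vector has the first property with probability at least $0.15$. It fails the second with probability at most $2Pe^{-\Lambda^2/2}=0.1$.

Since $2^P\cdot0.95^{20P}<1$, some list of $20P$ vectors contains a good vector for *every* nonempty set $D'$ with $\|e_{D'}\|>\alpha\sigma$. Fix such a list as a function of $(a_i)_i$ and $\omega$ alone. The correction takes the first vector $\xi$ on the list that is good for $D$ and sets

$$\omega(i)\ \leftarrow\ \frac{\omega(i)e^{\gamma c_i}}{\sum_j\omega(j)e^{\gamma c_j}},\qquad c_i=\frac{\langle\xi,a_i\rangle}\sigma,\qquad\gamma=\frac\alpha{\Lambda^2}.$$

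**Counting corrections.** By Hoeffding's lemma, a correction changes $\mathrm{KL}(\omega_D\|\omega)$ by

$$-\gamma\,\mathbb E_{\omega_D}c+\log\mathbb E_\omega e^{\gamma c}\le-\gamma\alpha+\frac{\gamma^2\Lambda^2}2=-\frac{\alpha^2}{2\Lambda^2}.$$

This divergence is nonnegative and starts at no more than $\log P$. The number of corrections in the whole run is therefore at most

$$M=\Big\lfloor\frac{2\Lambda^2\log P}{\alpha^2}\Big\rfloor\le C\frac{k^2\tau}{P^2}\log^2P .$$

Thus the run halts at an $\varepsilon$-stationary point of $f_{-D}$.

**Describing the run.** The run can be replayed without knowing $D$. It suffices to know $|D|$ and, for each correction, the number of preceding moves and the position of $\xi$ on its list. There are at most $k\,(1+20P(64\tau+1))^M$ such descriptions.

> **Algorithm 2 (PLEDGE).** Replay every description, abandoning any run that exceeds $64\tau$ complete moves. Store each halting point with all $P$ client gradients at that point. Given $D$, return a stored point with $\|\nabla f_{-D}\|\le\varepsilon$.

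A replay uses at most $P(64\tau+2)$ queries, which proves the second bound. ∎

## Appendix E. Lower Bounds

### E.1. A locked chain

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$, with $\psi'\le33$. It is nonnegative with bounded second derivative, so $(\psi')^2\le C\psi$. Let $\Gamma=1-\psi$, $\lambda=4\cdot10^{-6}$, and $\varphi(z)=z/\sqrt{1+\|z\|^2}$. The map $\varphi$ takes values in the unit ball, and its first two derivatives have dimension-free bounds.

Take integers $n\ge2$, $T\ge1$ and $d_0>n$, and a real number $\kappa\ge1$. The hidden data are:

- a unit vector $\theta_0\in\mathbb R^{d_0}$, called the *key*;
- for each $t=1,\dots,T$, an independent uniformly random orthonormal frame $e_{t,1},\dots,e_{t,n}$ in $\mathbb R^{d_0}$.

Put $\theta_t=n^{-1/2}\sum_ae_{t,a}$. For $x=(x_0,\dots,x_T)\in(\mathbb R^{d_0})^{T+1}$, write

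$$u_0=\varphi(x_0/\kappa),\quad u_t=\varphi(x_t)\ \ (t\ge1),\quad y_t=\langle\theta_t,u_t\rangle,\quad\psi_t=\psi(y_t),\quad S_t=\sum_{s\ge t}\psi_s .$$

Define

$$G(x)=\frac\lambda2\Big(\frac{\|x_0\|^2}\kappa+\sum_{t\ge1}\|x_t\|^2\Big),\qquad V_\theta(x)=-\kappa\langle\theta,u_0\rangle,\qquad H(x)=-\sum_{t=1}^T\psi_{t-1}(2+y_t),$$

$$H_a(x)=H(x)-\sum_{t=1}^T\Gamma(S_t)\,\psi_{t-1}\,\langle\sqrt n\,e_{t,a}-\theta_t,u_t\rangle\qquad(a=1,\dots,n).$$

The mean of the $H_a$ is $H$, and $V_\theta$ is linear in $\theta$.

**Lemma 5.** *For a universal $C_0\ge1$, we have $|H_a|\le3T+2\sqrt n$ and $\|\nabla^2H_a\|\le C_0\sqrt n$. For unit $\theta$, we have $|V_\theta|\le\kappa$ and $\|\nabla^2V_\theta\|\le C_0/\kappa$.*

**Proof.** The bounds on $V_\theta$ and $|H|\le3T$ are immediate. Let $v=(v_0,\dots,v_T)$ be a unit direction, and put $r_t=\|v_{t-1}\|+\|v_t\|$, so that $\sum_tr_t^2\le4$. The $t$-th summand of $H$ has second derivative along $v$ at most $Cr_t^2$ in absolute value. Hence $\|\nabla^2H\|\le C$.

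Let $m_t=\psi_{t-1}\langle\sqrt n\,e_{t,a}-\theta_t,u_t\rangle$. Since $\|\sqrt n\,e_{t,a}-\theta_t\|^2=n-1$,

$$|m_t|\le\sqrt n\,\psi_{t-1},\qquad|\partial_vm_t|\le C\sqrt{n\psi_{t-1}}\;r_t,\qquad|\partial_v^2m_t|\le C\sqrt n\,r_t^2 .$$

Fix $x$ and let $I=\{t\ge1:S_t(x)<1\}$. For $t\notin I$, the factor $\Gamma(S_t)$ vanishes near $x$. The set $I$ is a final segment of $\{1,\dots,T\}$, so $\sum_{t\in I}\psi_{t-1}\le2$. This gives $|H_a-H|\le2\sqrt n$.

The functions $\psi_s$ depend on distinct blocks. For $t\in I$, we therefore have $\|\nabla S_t\|^2\le CS_t\le C$ and $\|\nabla^2S_t\|\le C$. The product rule and the Cauchy–Schwarz inequality give

$$|\partial_v^2(H_a-H)|\le C\sqrt n\sum_{t\in I}\big(\psi_{t-1}+\sqrt{\psi_{t-1}}\,r_t+r_t^2\big)\le C\sqrt n .\qquad∎$$

**Lemma 6.** *Let $F=G+H+V_{\theta_0}$. If $y_T<0.95$, then $\|\nabla F(x)\|\ge\lambda$.*

**Proof.** Let $t\ge0$ be the first index with $y_t<0.95$. Put $z=x_t$ if $t\ge1$, and $z=x_0/\kappa$ if $t=0$. Write $\varrho=\sqrt{1+\|z\|^2}$, $u=\varphi(z)$ and $y=y_t$.

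We have $D\varphi(z)=(I-uu^\top)/\varrho$, and $\psi_{t-1}=1$ if $t\ge1$. Block $t$ of the gradient is therefore

$$\nabla_tF=\lambda\varrho u-\frac A\varrho(\theta_t-yu).$$

Here $A=1+\psi'(y)(2+y_{t+1})$, except that the second summand is divided by $\kappa$ if $t=0$ and is absent if $t=T$. In all cases $1\le A\le100$.

If $\varrho\ge100$, then

$$\langle\nabla_tF,u\rangle=\lambda\varrho(1-\varrho^{-2})-Ay\varrho^{-3}\ge99\lambda-10^{-4}\ge\lambda .$$

If $\varrho<100$, consider $-\langle\nabla_tF,\theta_t\rangle=A(1-y^2)/\varrho-\lambda\varrho y$. For $0\le y<0.95$, it is at least $9\cdot10^{-4}-4\cdot10^{-4}\ge\lambda$. For $y<0$, it is at least $\lambda(1-y^2+|y|)\ge\lambda$. ∎

### E.2. Scaling and hiding

Let $\tau'=\lambda^2\tau/(640C_0)$, which we may assume is at least $16$. For $2\le n\le(P/2)\wedge\tau'$, set

$$T=\lfloor\tau'/\sqrt n\rfloor,\qquad\kappa=\sqrt{\tau'/n},\qquad B=\lceil n/(4p)\rceil .$$

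Then $(T-1)B\ge\frac{\tau'}{2\sqrt n}\big(1\vee\frac n{4p}\big)$. Choosing the better of $n=2$ and $n=\lfloor(P/2)\wedge\tau'\rfloor$ gives, for a universal $c_2$,

$$(T-1)B\ge c_2R. \tag{5}$$

For any function $\Phi$, define the rescaled function

$$[\Phi](x)=\frac{2\varepsilon\rho}\lambda\,\Phi(x/\rho),\qquad\rho=\frac{8C_0\varepsilon\sqrt n}{\lambda\zeta}.$$

This multiplies values by $\sqrt n\,\Delta/(40\tau')$, gradients by $2\varepsilon/\lambda$, and Hessians by $\zeta/(4C_0\sqrt n)$. We take $g=[G]$ and $x^0=0$.

Since $\sqrt n(3T+2\sqrt n)\le5\tau'$, Lemma 5 shows that the following functions are $\zeta$-smooth with values in $[0,\Delta]$:

$$\frac\Delta2+\beta[H_a]\quad(0\le\beta\le4),\qquad\qquad\frac\Delta2+\beta[V_\theta]\quad(0\le\beta\le\sqrt{\tau'},\ \|\theta\|=1). \tag{6}$$

Let $P'\le P$ be the number of clients in the final objective. The last $P_c=n\lfloor P/(2n)\rfloor\in[P/4,P/2]$ clients are *chain clients*. They form $n$ equal groups, and group $a$ holds $\Delta/2+(P'/P_c)[H_a]$. Together they contribute $[H]$ to the final objective, up to a constant.

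**Lemma 7.** *Suppose that the key is disclosed at a fixed moment, called the opening, and that the following hold.*

- *(a) The key is independent of the frames. All information other than the chain clients' answers is independent of the frames. Before the opening, it is independent of the frames and the key jointly.*
- *(b) Before the opening, at most $Q$ queries are made to chain clients, and $Q\cdot\mathbb P[\langle\theta_0,u\rangle\ge0.9]\le1/20$ for every fixed $u$ in the unit ball.*
- *(c) $d_0\ge n+C\log((Q+1)KP\tau)$.*

*Then a point $\hat x$ output at most $c_2R$ rounds after the opening satisfies $\|\nabla[F](\hat x)\|\ge2\varepsilon$ with probability at least $0.9$.*

**Proof.** We work in unscaled coordinates and fix the algorithm's coins. Stage $0$ is the time before the opening. Stages $1,\dots,T-1$ are the following blocks of $B$ rounds. By (5), they cover all rounds before the output.

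Consider a simulated run in which, during stage $t$, each $H_a$ is replaced by the function $H_a^t$ obtained by setting $\psi_s=0$ for all $s\ge t$. Then $H_a^0=0$. For $t\ge1$ we have $\Gamma(S_t)=1$ in $H_a^t$, so the terms of index $t$ add up to

$$-\psi_{t-1}\big(2+\sqrt n\,\langle e_{t,a},u_t\rangle\big).$$

Thus $H_a^t$ depends only on the key, the first $t-1$ frames, and the single vector $e_{t,a}$. It agrees with $H_a$ near every point at which $y_s<0.9$ for all $s\ge t$. We show that, with high probability, all simulated queries to chain clients have this property.

*The key.* Stage-$0$ queries are independent of the key. By (b), all of them have $y_0<0.9$, except with probability $1/20$.

*Later frames.* A query in stage $t$ is independent of every frame $s>t$. Hence $\mathbb P[y_s\ge0.9]\le e^{-0.4d_0}$. The same bound holds for $y_T$ at the output.

*The current frame.* A query in stage $t\ge1$ depends on frame $t$ only through the querying client's own vector and the vectors of the clients contacted in earlier rounds of the stage. There are at most $(B-1)p+1\le3n/4$ such vectors.

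Each of their indices is chosen from previously revealed information. Conditionally on them, the other vectors thus form a uniformly random frame in the orthogonal complement. So $\theta_t$ is the sum of a known vector of norm at most $\sqrt3/2<0.87$ and a vector of norm at most $1$ whose direction is uniform in a space of dimension at least $d_0-n$. The cap bound at level $0.03$ gives

$$\mathbb P[y_t\ge0.9]\le e^{-(d_0-n)/2500}.$$

There are at most $Q+TBpK+1$ points and $T$ frames. By (c), the events involving frames have total probability at most $1/20$. Outside all the bad events, induction over the queries shows that the real and simulated runs coincide, and $y_T<0.9$ at the output. Lemma 6 completes the proof. ∎

### E.3. Opening by arrivals (Proof of Theorem 1(ii))

Let $k=\lceil P/\sqrt{\tau'}\rceil$. Then $k\le P/2$ and $k\le Cw$. Initially all clients hold constants. Updates visit clients $1,\dots,P$ cyclically, so the oldest client is always the one replaced.

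A *cycle* consists of three sweeps. It uses fresh frames and a fresh key that is uniform on the sphere.

1. The first sweep installs the chain clients, with $P'=P$, and gives all other clients constant functions.
2. The first $k$ updates of the second sweep install $\Delta/2+(P/k)[V_{\theta_0}]$. These functions are admissible by (6).
3. Every other update in the cycle installs a copy of the function that it replaces.

The opening is the first update in step 2. From the last update in step 2 until the end of the cycle, the objective is $[F]$ plus a constant.

Condition on the earlier cycles. At most $Q=(qP+1)pK$ queries reach the new chain clients before the opening. By the cap bound, the hypotheses of Lemma 7 hold with $d_0=O(P+\log(K\tau))$.

Call an index *critical* if it is among the first $U=P\wedge\lceil c_2R/(4q)\rceil$ indices of its cycle at which all $k$ functions of step 2 are in place. The number of rounds between the opening and a critical output is at most

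$$q(k+U-1)+1\le qk+\frac{c_2R}4+1\le c_2R,$$

because $q\le cR/w$ and $\tau$ is large. By Lemma 7, each critical output fails with probability at least $0.9$, over both the sequence and the algorithm's coins.

For a fixed sequence, let $X_J$ be the mean of $\pi_u$ over the critical indices of the first $J$ cycles. Then $X_J\le1$ and $\mathbb EX_J\ge0.9$. By the reverse Fatou lemma, some fixed sequence has $\limsup_JX_J\ge0.9$. On this sequence, $\limsup_u\pi_u\ge0.9$ and

$$\bar\pi\ge\frac{0.9\,U}{3P}\ge c\Big(1\wedge\frac R{Pq}\Big).\qquad∎$$

### E.4. Opening by removals (Proof of Theorem 2(ii))

Now every function is available during preprocessing, so we encode the key in the choice of the removed set. Put

$$s=\Big\lfloor k\wedge\frac{k^2\tau'}{4P^2}\Big\rfloor,\qquad\gamma=\lfloor k/s\rfloor,\qquad A=2\Big\lfloor\frac P{4k}\Big\rfloor,\qquad P'=P-s\gamma .$$

The assumption $k\ge CP/\sqrt\tau$ gives $s\ge1$ and $s\ge cr$. We also have $\gamma\ge k/(2s)$, $A\ge2$ and $A^3\ge P/k$.

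**The instance.** Choose $s$ disjoint sets of $A/2$ coordinates of $\mathbb R^{d_0}$. Let $\Sigma_j$ consist of the $A$ signed basis vectors of the $j$-th set. For every $j$ and every $v\in\Sigma_j$, a group of $\gamma$ clients holds

$$\frac\Delta2+\beta[V_{-v}],\qquad\beta=\frac{P'}{\gamma\sqrt s}\le\frac{2P\sqrt s}k\le\sqrt{\tau'} .$$

These functions are admissible by (6), and their sum is constant. They occupy $sA\gamma\le P/2$ clients. We add the chain clients and give any remaining clients constant functions.

Choose $v_j\in\Sigma_j$ independently and uniformly, and let $\theta_0=s^{-1/2}\sum_jv_j$. Let $D$ be the union of the groups of $v_1,\dots,v_s$, so $|D|=s\gamma\le k$. After $D$ is removed, the remaining groups sum to $\gamma\beta\sqrt s\,[V_{\theta_0}]=P'[V_{\theta_0}]$, up to a constant. Hence $f_{-D}$ equals $[F]$ plus a constant.

The opening is the announcement of $D$. Only the chain clients' functions depend on the key, so condition (a) of Lemma 7 holds.

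**The key is hard to guess.** Fix $u$ in the unit ball. If some possible key $\theta'$ has $\langle\theta',u\rangle\ge0.9$, then every key $\theta$ with $\langle\theta,u\rangle\ge0.9$ satisfies

$$\langle\theta,\theta'\rangle\ge2(0.9)^2-1=0.62 .$$

Such a key agrees with $\theta'$ in at least $0.62s$ of the $s$ choices. Each agreement has probability $1/A$, so the Chernoff bound gives

$$\mathbb P[\langle\theta_0,u\rangle\ge0.9]\le e^{-s\,\mathrm{KL}(0.62\,\|\,1/A)}\le A^{-s/25}\le(k/P)^{s/75}.$$

For the middle inequality, note that $A$ is even. When $A=2$, the divergence exceeds $0.029>(\log2)/25$. When $A\ge4$, it is at least $0.62\log A-\log2\ge0.12\log A$.

Condition (b) therefore holds whenever $Q\le(P/k)^{s/75}/20$. In this range $\log(Q+1)=O(P)$, so condition (c) holds with $d_0=O(P+\log(K\tau))$.

By Lemma 7, an algorithm that uses at most $c_2R$ further rounds fails with probability at least $0.9$. Averaging over the key and the frames gives a fixed instance and a fixed set $D$ with the same guarantee. ∎
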